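# Sequential Information Maximization: A Short Proof that Greedy is Near-optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn about a hidden variable is to keep performing whichever test is currently most informative about it. Chen, Hassani, Karbasi and Krause (2015) showed that this greedy policy competes with the best adaptive policy even when the noise is persistent. We give a one-page proof of their theorem, with a slightly better constant. Once the noise is fixed, a policy is a deterministic decision tree. If no single test is informative, most of the prior mass follows one path of this tree, so the policy learns little. The proof uses Pinsker's inequality, a union bound and Gibbs' inequality. In an appendix, a separate short argument shows that the separability parameter can be removed from the guarantee.

**Keywords:** Active learning, Information theory, Greedy algorithms

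## 1. Introduction

In experimental design, diagnosis and active learning, one chooses tests one at a time in order to learn about an unknown hypothesis $Y$. The *most informative selection policy* always chooses a test whose mutual information with $Y$ is largest under the current posterior. This policy is difficult to analyze because an observation can make other tests far more informative than they were before. When the noise is *persistent*, it also cannot be averaged away by repeating tests.

Chen et al. (2015) obtained a guarantee in this setting. With $n$ hypotheses, the greedy policy collects a constant fraction of the information available to any $k$-test policy, up to an additive $\delta$, within $O(k\max\{\log n,\log\frac1\delta\}/S_{\min})$ tests. Here $S_{\min}$ measures how well the noise channels keep their inputs apart. Their proof estimates the probability of the most likely noiseless outcome of each test, sums over the paths of a stochastic policy tree, and bounds the posterior entropy of an oracle. It ends with numerical estimates and a separate argument for $n=2$.

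**Our contribution.** We prove the same theorem, for all parameters and against randomized policies, from a single *linear* inequality (Lemma 3). Three choices make the proof short.

- We compare each test with the channel input whose output law is *nearest* to the law of the test, in place of the most likely input. One triangle inequality then suffices.
- We *fix* the noise and the policy's coins. Only one path of the policy tree then matters.
- We bound the entropy of the *transcript*, in place of the entropy of the posterior. The bound is linear in the best one-step gain, so it can be averaged directly over the greedy history.

Section 5 contains the whole proof. Appendix A, which that proof does not use, shows that the guarantee also holds without the factor $1/S_{\min}$.

## 2. Related Work

**Greedy Information Gathering.** The recursion that turns a one-step bound into an approximation guarantee goes back to Nemhauser et al. (1978). Krause and Guestrin (2005) applied it to non-adaptive information maximization, and Golovin and Krause (2011) developed its adaptive form. We use this recursion unchanged.

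**Active Learning in the Noise-free Setting.** If every test splits off little probability mass, then a shallow decision tree sends most of the mass along one path. This observation is familiar from the analysis of generalized binary search (Dasgupta, 2005). Step 2 of our proof applies it after fixing the noise.

**Active Learning with Noisy Observations.** The closest work is Chen et al. (2015), and we know of no other proof of their theorem. The model and the notion of separability are theirs. So is the plan of using Pinsker's inequality to show that the noiseless outcomes are nearly constant and then taking a union bound over $k$ tests. We keep this plan but invoke none of their lemmas. The nearest-point choice in Step 1 is the usual minimum-distance decoding argument, and Step 3 is a form of the standard argument behind Fano's inequality. Chen et al. (2016) later treated correlated tests, with a different greedy rule and a different objective. Work related to the appendix is credited there.

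## 3. Preliminaries

Logarithms are in base 2, and $|P-Q|_{\mathrm{TV}}=\frac12\sum_x|P(x)-Q(x)|$. Besides the basic identities for mutual information, we use two textbook facts (Cover and Thomas, 2006). *Pinsker's inequality* gives $D_{\mathrm{KL}}(P\|Q)\ge 2|P-Q|_{\mathrm{TV}}^2$. *Gibbs' inequality*, $D_{\mathrm{KL}}\ge0$, gives

$$
\mathbb H(Z)\le \log\sum_z w(z)+\mathbb E\Big[\log\frac1{w(Z)}\Big] \tag{1}
$$

for a random variable $Z$ in a finite set and any positive weights $w$ on that set.

### 3.1. Basic Model

The hypothesis $Y$ has an arbitrary known distribution on a set $\mathcal Y$ of size $n$. We assume $n\ge2$, since otherwise there is nothing to learn. Each test $e\in[m]$ has a discrete outcome

$$X_e=f_e(D_e,N_e),$$

where $D_e=D_e(Y)$ is a function of $Y$, the map $f_e$ is deterministic, and $Y,N_1,\dots,N_m$ are independent. In particular, the outcomes are conditionally independent given $Y$. The noise $N_e$ is drawn once, so a repeated test returns the same outcome.

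### 3.2. Policies

A policy $\pi$ of length $k$ performs $k$ tests. It chooses each one from the earlier test–outcome pairs and an independent random seed. We take policies to be defined on all histories, extending them arbitrarily to impossible ones. The resulting sequence of $k$ pairs is the *transcript* $\psi_\pi$, and we write $\mathbb I(\pi;Y)=\mathbb I(\psi_\pi;Y)$.

The policy $\pi_{\mathsf{OPT}[k]}$ maximizes $\mathbb I(\pi;Y)$ among policies of length $k$. The greedy policy, having seen a history $\psi_\ell$, selects any test in $\operatorname{argmax}_{e\in[m]}\mathbb I(X_e;Y\mid\psi_\ell)$. Its first $\ell$ steps form the policy $\pi_{\mathsf{Greedy}[\ell]}$.

### 3.3. Channel Induced by Noise

Let $\mathcal D_e$ be the support of $D_e$. For $d\in\mathcal D_e$, let $W_{e,d}$ be the law of $f_e(d,N_e)$.

**Definition 1 (Separability; Chen et al., 2015)** *The separability of test $e$ is*

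$$S_e=\min_{d,d'\in\mathcal D_e:\ d\ne d'}|W_{e,d}-W_{e,d'}|_{\mathrm{TV}}^2,$$

*with $S_e=1$ when $|\mathcal D_e|=1$. We set $S_{\min}=\min_e S_e$.*

For example, a binary label flipped with probability $\epsilon$ has separability $(1-2\epsilon)^2$.

*Conditioning on a history preserves the model and does not decrease $S_{\min}$.* Indeed, the event that a given history occurs involves only $Y$, the seed, and the noise of the tests in that history. The other noise variables therefore keep their laws and stay independent of each other and of $Y$. The corresponding sets $\mathcal D_e$ can only shrink. Each observed test becomes a constant, which we represent with constant $D_e$ and $N_e$, so that $S_e=1$.

## 4. Main Result

For $\delta>0$, write

$$L=\max\Big\{\log n,\ \log\frac1\delta\Big\}\ge1 .$$

**Theorem 2** *Let $S_{\min}>0$ and $\gamma\ge 6/S_{\min}$. For every $\delta>0$ and all positive integers $k,k'$,*

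$$
\mathbb I(\pi_{\mathsf{Greedy}[k']};Y)\ \ge\ \big(\mathbb I(\pi_{\mathsf{OPT}[k]};Y)-\delta\big)\Big(1-\exp\Big(-\frac{k'}{k\gamma L}\Big)\Big). \tag{2}
$$

The choice $\gamma=7/S_{\min}$ gives exactly Theorem 2 of Chen et al. (2015). Their bound is vacuous when $S_{\min}=0$.

**Discussion.** The proof below compares with theirs as follows.

| In Chen et al. (2015) | Here |
|---|---|
| Estimates for the most likely outcome (Lemmas 5 and 7) | A triangle inequality and Pinsker's inequality (Step 1) |
| The oracle and the sum over policy paths (Lemma 6) | A union bound along one fixed path (Step 2) |
| Posterior entropy bounds (Lemma 8), numerical estimates, and the case $n=2$ (Appendix B) | One use of Gibbs' inequality (Step 3) |
| The contrapositive form (Lemma 4) and the truncation at $\delta$ | Not needed |

## 5. Proofs

The theorem rests on the following comparison between $k$ adaptive tests and the best single test.

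**Lemma 3** *In the model of Section 3 with $S_{\min}>0$, every policy $\pi$ of length $k$ satisfies, for every $\delta>0$,*

$$
\mathbb I(\pi;Y)\le\delta+\frac{6kL}{S_{\min}}\,\max_{e\in[m]}\mathbb I(X_e;Y).
$$

**Proof of Theorem 2.** Put $\pi=\pi_{\mathsf{OPT}[k]}$ and $\alpha=k\gamma L\ge1$. Let $\Psi_\ell$ be the greedy history after $\ell$ steps, and let $G_\ell=\mathbb I(\Psi_\ell;Y)$. By the chain rule and the greedy choice,

$$G_{\ell+1}-G_\ell=\mathbb E_{\psi_\ell}\Big[\max_e\mathbb I(X_e;Y\mid\psi_\ell)\Big].$$

Run $\pi$, with its own seed, on the same outcomes $X_1,\dots,X_m$. By Section 3.3, Lemma 3 applies conditionally on each value of $\Psi_\ell$. Averaging over these values gives

$$
\mathbb I(\pi;Y)\le \mathbb I(\Psi_\ell,\psi_\pi;Y)=G_\ell+\mathbb I(\psi_\pi;Y\mid\Psi_\ell)\le G_\ell+\delta+\alpha\,(G_{\ell+1}-G_\ell).
$$

Thus $\Delta_\ell=\mathbb I(\pi;Y)-\delta-G_\ell$ satisfies $\Delta_{\ell+1}\le(1-1/\alpha)\Delta_\ell$. If $\Delta_0\le0$, then (2) is trivial. Otherwise $\Delta_{k'}\le\exp(-k'/\alpha)\,\Delta_0$, which is (2). ∎

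### 5.1. Proof of Lemma 3

Let $g=\max_e\mathbb I(X_e;Y)$.

**Step 1: Each test has a default input.** Let $p_e$ be the law of $X_e$, and choose $b_e\in\mathcal D_e$ so that $W_{e,b_e}$ is nearest to $p_e$ in total variation. For every other $d\in\mathcal D_e$, the triangle inequality gives

$$\sqrt{S_{\min}}\le|W_{e,d}-W_{e,b_e}|_{\mathrm{TV}}\le2\,|W_{e,d}-p_e|_{\mathrm{TV}} .$$

Hence, by Pinsker's inequality,

$$
g\ge\mathbb I(X_e;Y)=\sum_{d\in\mathcal D_e}\Pr(D_e=d)\,D_{\mathrm{KL}}(W_{e,d}\|p_e)\ge\frac{S_{\min}}2\Pr(D_e\ne b_e). \tag{3}
$$

**Step 2: Fix the noise and follow the default path.** Let $\omega$ consist of $N_1,\dots,N_m$ and the seed of $\pi$. Since $\omega$ is independent of $Y$, and $(\omega,Y)$ determines $\psi_\pi$,

$$
\mathbb I(\pi;Y)\le\mathbb I(\psi_\pi,\omega;Y)=\mathbb I(\psi_\pi;Y\mid\omega)=\mathbb H(\psi_\pi\mid\omega). \tag{4}
$$

Fix $\omega$. Then $Y$ still has its prior law, and the transcript is a function $\psi(Y)$ taking at most $n$ values.

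Let $\psi^*$ be the transcript that $\pi$ produces when each test $e$ is answered by $f_e(b_e,N_e)$. It need not arise from any hypothesis, but it is a *fixed* sequence containing at most $k$ tests. If $D_e(Y)=b_e$ for all of these tests, then the actual run follows $\psi^*$ step by step. So (3) and the union bound give

$$
\Pr\big(\psi(Y)\ne\psi^*\big)\le\frac{2kg}{S_{\min}}. \tag{5}
$$

**Step 3: Bound the entropy of the transcript.** Give weight $1$ to $\psi^*$ and weight $2^{-3L}$ to every other value of $\psi(Y)$. Since $n\le2^L$ and $2^{-L}\le\min\{\delta,\frac12\}$, the total weight is at most

$$
1+n2^{-3L}\le1+\delta/2\le2^\delta. \tag{6}
$$

By (1) and (5),

$$
\mathbb H(\psi(Y))\le\delta+3L\Pr\big(\psi(Y)\ne\psi^*\big)\le\delta+\frac{6kLg}{S_{\min}} .
$$

This holds for every $\omega$, so (4) proves the lemma. ∎

## Appendix A. Removing $S_{\min}$ from the bound

Chen et al. (2015) ask which combination of $S_{\min}$ and $1/\log n$ the guarantee requires. We show that the logarithmic factor alone suffices.

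**Theorem 4** *For any discrete tests that are conditionally independent given $Y$, inequality (2) holds with $\gamma=6$.*

This is consistent with the example in their Appendix C, in which greedy attains only an $O(S_{\min})$ fraction of the optimum, because that example has $S_{\min}=\Omega(1/\log n)$.

The proof replaces the default path by a run on outcomes that are independent of $Y$, a device familiar from bandit lower bounds (Auer et al., 2002). Inequality (10) below is analogous to the approximate chain rule for Hellinger distance (Jayram, 2009; Foster et al., 2024, Lemma D.2). Inequality (8) is analogous to the comparison of KL divergence with Hellinger distance under a bounded likelihood ratio (Yang and Barron, 1998). We prove both directly.

**Proof.** Conditional independence is preserved by conditioning on a history. By the proof of Theorem 2, it therefore suffices to show that every policy $\pi$ of length $k$ satisfies

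$$
\mathbb I(\pi;Y)\le\delta+6kLg,\qquad g=\max_e\mathbb I(X_e;Y). \tag{7}
$$

Below, $y$ ranges over hypotheses of positive probability, and $0\log0=0$.

**Step 1: A potential function.** Let $c=1/\ln2$. For $u\ge0$ and $\lambda\ge1$, define

$$
F(u)=\int_1^u\log v\,dv=u\log u-c(u-1),\qquad \phi_\lambda(u)=\int_1^u\min\{\log v,\lambda\}\,dv,
$$

and write $\phi=\phi_1$. Integrating gives $\phi_\lambda(u)=u\min\{\log u,\lambda\}-c(\min\{u,2^\lambda\}-1)$. Therefore

$$
u\min\{\log u,\lambda\}-c(u-1)\le\phi_\lambda(u)\le\lambda\,\phi(u). \tag{8}
$$

For $u\ge1$, the second inequality follows by comparing integrands. For $u\le1$, it holds because $\phi_\lambda(u)=\phi(u)\ge0$.

Now let $R\ge0$ be a random variable of mean $1$, and put $a=\min\{u,2\}$. Since $\phi'\le1$ and $\phi\le F$, we have $\phi(uR)\le F(aR)+(u-a)R$. Also $F(a)+u-a=\phi(u)$, and $\mathbb E[R\log R]\ge0$ by Jensen's inequality. Hence

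$$
\mathbb E[\phi(uR)]\le F(a)+a\,\mathbb E[R\log R]+u-a\le\phi(u)+2\,\mathbb E[R\log R]. \tag{9}
$$

**Step 2: A run independent of $Y$.** Let $p_e$ be the law of $X_e$, and let $p_e(\cdot\mid y)$ be its law given $Y=y$. Draw $X'_e\sim p_e$, independently of each other and of $Y$, and run $\pi$ on these outcomes. Let $M_t$ be the product of the ratios

$$\frac{p_e(X'_e\mid Y)}{p_e(X'_e)}$$

over the distinct tests $e$ performed in the first $t$ steps.

Condition on $Y$, the first $t-1$ steps, and the next test $e_t$, and write $M_t=M_{t-1}R$. If $e_t$ is a repeat, then $R=1$. Otherwise $R$ is the new ratio, so $\mathbb E[R]=1$ and $\mathbb E[R\log R]=D_{\mathrm{KL}}(p_{e_t}(\cdot\mid Y)\|p_{e_t})$.

In this run $e_t$ is independent of $Y$, so this divergence has mean at most $g$. Applying (9) at each step, starting from $\phi(M_0)=\phi(1)=0$, we obtain

$$
\mathbb E[M_k]=1,\qquad \mathbb E[\phi(M_k)]\le2kg. \tag{10}
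$$

**Step 3: Back to the actual run.** Let $Q$ be the law of the transcript $\psi'$ of Step 2. Let $P_y$ be the law of the actual transcript $\psi_\pi$ given $Y=y$. The policy's selection probabilities cancel in the ratio of these laws, so $M_k=P_Y(\psi')/Q(\psi')$. Moreover, $P_y$ vanishes wherever $Q$ does.

Put $w=Q+2^{-3L}\sum_yP_y$. By (6), its total mass is at most $2^\delta$. Also $P_y/w\le\min\{P_y/Q,\,2^{3L}\}$ on the support of $Q$. Thus

$$
\mathbb I(\pi;Y)\le\delta+\mathbb E\Big[\log\frac{P_Y(\psi_\pi)}{w(\psi_\pi)}\Big]\le\delta+\mathbb E\big[M_k\min\{\log M_k,3L\}\big]\le\delta+3L\,\mathbb E[\phi(M_k)].
$$

The first inequality is Gibbs' inequality, applied to the law of $\psi_\pi$ and the normalization of $w$. The second uses the bound on $P_y/w$ and changes measure from $P_y$ to $Q$. The third is (8) with $\lambda=3L$, together with $\mathbb E[M_k]=1$. Now (10) gives (7). ∎
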